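# Learning with hidden invariances: the mirror group of a periodic grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a degree-$\ell$ polynomial on the sphere in $\mathbb R^d$ is invariant under a known group of degeneracy one, invariant kernel methods learn it from about $d^{\ell-1}$ samples instead of $d^\ell$. We ask how much of this gain survives when the group is known only up to a rotation of the input space. We study the group generated by the axis-parallel mirrors of an $s$-dimensional periodic grid with prime side. The target is a Gaussian random invariant spherical harmonic of degree $\ell\ge4$, and the labels carry Gaussian noise.

Up to arbitrarily small powers of $d$, exhaustive search keeps the whole factor $d$. We give a polynomial-time algorithm that saves a factor $d^\gamma$, where
$$\gamma=\min\Big\{1,\ (\ell-2)\Big(\frac12-\frac1s\Big)_+\Big\},$$
and we prove that no estimator that is a low-degree polynomial in the labels saves more. These groups have degeneracy one for every $s$. Yet $\gamma=0$ for signals and images, while for volumes $\gamma>0$, and $\gamma=1$ once $\ell\ge8$.

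## 1 Introduction

Suppose that the label of an image is unchanged by shifts and flips, but the image reaches us only after an unknown orthogonal transformation. The symmetry is still present, although we cannot write it down. Can it still reduce the number of samples we need?

For a known group $\mathcal G\subset\mathcal O(d)$, the gain was quantified by Mei, Misiakiewicz and Montanari [MMM21]. Let $V_{d,k}$ be the space of degree-$k$ spherical harmonics, and $V_{d,k}(\mathcal G)$ its invariant subspace. They say that $\mathcal G$ has *degeneracy* $\alpha$ if $\dim V_{d,k}/\dim V_{d,k}(\mathcal G)\asymp d^\alpha$ for every integer $k\ge\alpha$. For $\alpha\le1$ and suitable kernels, they prove that group averaging lowers the sample size needed at degree $\ell$ from $d^\ell$ to $d^{\ell-\alpha}$.

The invariant method in that comparison is handed the group, and the standard method is linear in the labels, so it cannot look for one. A nonlinear method might find the group from far fewer than $d^\ell$ samples. We show that this can happen for a finite group, at a sample size that the degeneracy does not determine.

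*The group.* Let $p$ be an odd prime, and index the $d=p^s$ coordinates by the grid $\mathbb F_p^s$. Let $\mathrm{Dih}_p$ be the group of maps $t\mapsto\pm t+b$ of $\mathbb F_p$. The group $\mathcal G=\mathrm{Dih}_p^s$ permutes the coordinates, with one factor acting on each axis. A *mirror* is an element that reflects one axis and fixes the others. The $sp$ mirrors generate $\mathcal G$. We write
$$B=\dim V_{d,\ell}\asymp d^\ell,\qquad D=\dim V_{d,\ell}(\mathcal G)\asymp d^{\ell-1}.$$

*The data.* Let $f_0$ be an isotropic centered Gaussian element of $V_{d,\ell}(\mathcal G)$ with $\mathbb E\|f_0\|_{L^2}^2=1$. The target is $f_*(x)=f_0(U^{\mathsf T}x)$ for an unknown $U\in\mathcal O(d)$. We observe $n$ independent samples
$$x_i\sim\mathrm{Unif}(\mathbb S^{d-1}(\sqrt d)),\qquad y_i=f_*(x_i)+\varepsilon_i,\qquad\varepsilon_i\sim\mathsf N(0,\sigma^2).\tag{1}$$
Throughout, $s\ge1$, $\ell\ge4$ and $\sigma>0$ are fixed, and $p\to\infty$. The learner knows $p,s,\ell$. We set
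$$\Lambda=p^{(\ell-2)(s/2-1)_+},\qquad d^\gamma=\min(d,\Lambda).$$

**Definition 1.** An estimator has *degree* $K$ if, for fixed covariates, it is an $L^2$-valued polynomial of degree at most $K$ in $(y_1,\dots,y_n)$. Its coefficients may depend on the covariates in any measurable way.

Kernel and random features ridge regression with a fixed penalty have degree one. Our results for model (1) are as follows, up to arbitrarily small powers of $d$.

**Unlimited computation.** Hiding the group costs nothing: $d^{\ell-1}$ samples are necessary and sufficient (Theorem 1).

**Polynomial time.** A spectral algorithm learns $f_*$ from $d^{\ell-\gamma}$ samples (Theorem 2). For $s\ge3$, it first recovers individual mirrors in operator norm.

**Low-degree estimators.** With fewer than $d^{\ell-\gamma}$ samples, estimators of degree $d^c$ are asymptotically no better than the zero function (Theorem 3).

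| Grid | Known group | Hidden group, exhaustive search | Hidden group, our algorithm and low-degree bound |
|---|---|---|---|
| $s=1,2$ | $d^{\ell-1}$ | $d^{\ell-1}$ | $d^\ell$ |
| $s=3$ | $d^{\ell-1}$ | $d^{\ell-1}$ | $d^{\ell-\min\{1,(\ell-2)/6\}}$ |
| $s=4$ | $d^{\ell-1}$ | $d^{\ell-1}$ | $d^{\ell-\min\{1,(\ell-2)/4\}}$ |

Table 1: Sample size thresholds in model (1).

The exponent has a simple origin. Contract two copies of the coefficient tensor of $f_*$ along all but two indices. The result is an operator on $d\times d$ matrices, whose mean contains each hidden group element $g$ with weight of order $(\operatorname{tr}g/d)^{\ell-2}$. This operator can be estimated with error $d^{1+\ell/2}/n$. Hence $g$ becomes visible when
$$n\gg d^\ell\,\big(\sqrt d/\operatorname{tr}g\big)^{\ell-2}.$$
This improves on $d^\ell$ when $g$ fixes many more than $\sqrt d$ grid points. A mirror fixes $d^{1-1/s}$ of them.

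### 1.1 Related literature

**Known invariances.** Besides [MMM21], the gain from a known group is quantified in [BVB21, TJ23]. Computational lower bounds for known groups appear in [KLL+24], and [WPDK26] studies feature learning for cyclically symmetric multi-index targets.

**Unknown invariances.** A rotation-equivariant algorithm has the same risk for every $U$, so it faces our problem even when $U=I$. This principle underlies the lower bounds in [LZA21, AB22]. The closest algorithmic guarantee we know is [STJJ26], which finds an unknown subgroup of a known finite group in time polynomial in its index. In our problem the candidate groups form a continuous family of dimension of order $d^2$. A method for discovering one-parameter groups is proposed in [KSP26].

**Techniques.** The operator described above is used for tensor PCA in [HSS15]. Isolating a component by a random contraction is a standard device in tensor decomposition [SS17], and averaging over a few random generators goes back to [AR94]. Our lower bound starts from the cumulant method of Schramm and Wein [SW22], which [KMW24] develops for orthogonally invariant tensor models. Expanding Haar cumulants over connected paths follows an idea of [Col03]. The new steps are the recovery of the mirrors, and the character sum estimate (Lemma 4) that produces the matching exponent.

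## 2 Examples

The group $\mathcal G$ has order $2^sd$ and is transitive on the grid. The number $a_k$ of its orbits on monomials of degree $k\ge1$ therefore lies between $\binom{d+k-1}{k}/|\mathcal G|$ and $d^{k-1}$. We have $\dim V_{d,k}(\mathcal G)=a_k-a_{k-2}$, with $a_0=1$ and $a_{-1}=0$. So the degeneracy is one for every $s$.

**Example 1 (Signals and images).** For $s=1,2$, the group consists of the cyclic shifts studied in [MMM21], together with flips. A mirror fixes one point when $s=1$ and $\sqrt d$ points when $s=2$. In both cases $\gamma=0$.

**Example 2 (Volumes).** For $s=3$, a mirror fixes a plane of $d^{2/3}$ voxels. Then $\gamma=1/3$ for quartic targets, and $\gamma=1$ for $\ell\ge8$.

## 3 Learning without a time limit

The following baseline uses standard arguments.

**Theorem 1.** *Consider model (1), and fix $\delta>0$.*

*(a) If $n\ge d^{\ell-1+\delta}$, there is an estimator that does not use $U$ and satisfies $\|\hat f-f_*\|_{L^2}^2=o_{d,\mathbb P}(1)$ for every $U$.*

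*(b) Every estimator, even one that is given $U$, satisfies $\mathbb E\|\hat f-f_*\|_{L^2}^2\ge1-n/D$.*

## 4 Learning in polynomial time

Identify $V_{d,\ell}$, isometrically and equivariantly, with the traceless symmetric tensors in $(\mathbb R^d)^{\otimes\ell}$. Let $\Pi$ be the projector onto these tensors. Then $f_*(x)=\langle\theta,\phi(x)\rangle$, where $\phi(x)$ is proportional to $\Pi x^{\otimes\ell}$ and $\mathbb E\,\phi\phi^{\mathsf T}=\Pi$.

On $d\times d$ matrices we use the inner product $\langle Y,Y'\rangle_d=\operatorname{tr}(Y^{\mathsf T}Y')/d$, with norm $|Y|$. Operator norms are written $\|\cdot\|$, and Euclidean norms of tensors $\|\cdot\|_F$. The map $\mathrm{clip}$ replaces singular values above one by one. It is the $|\cdot|$-projection onto the convex set $\{\|Y\|\le1\}$.

For tensors $\xi,\zeta$ and a matrix $X$, define an operator $\mathsf M_X(\xi,\zeta)$ on matrices by
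$$\langle Y,\mathsf M_X(\xi,\zeta)Y'\rangle_d=\big\langle\xi,(Y\otimes Y'\otimes X^{\otimes(\ell-2)})\zeta\big\rangle.$$
Define also
$$\langle Y,\mathsf M^0Y'\rangle_d=\frac{\operatorname{tr}[\Pi(Y\otimes Y'\otimes I^{\otimes(\ell-2)})]}{|\mathcal G|D},\qquad\nu=\frac{d^\ell}{\ell!\,|\mathcal G|D}\asymp1,$$
$$\mathsf N(\xi,\zeta)=\frac{p^{\ell-2}}{\nu}\big(\mathsf M_I(\xi,\zeta)-\mathsf M^0\big).$$
None of these definitions involves $U$.

Split the data into nine equal batches, and let $\hat\theta_j$ be the average of $y_i\phi(x_i)$ over batch $j$. If $s\le2$, output $\langle\hat\theta_1,\phi(\cdot)\rangle$. If $s\ge3$, proceed as follows.

1. Let $\hat{\mathsf L}$ project onto the top $sp$ left singular vectors of $\mathsf N(\hat\theta_1,\hat\theta_2)$.
2. Repeat the following $T=\lceil\log^2d\rceil$ times.
   - (a) Draw a matrix $Z_0$ that is standard Gaussian for $\langle\cdot,\cdot\rangle_d$. Put $Z=\hat{\mathsf L}Z_0$ and $X=\mathrm{clip}(\mathsf N(\hat\theta_3,\hat\theta_4)Z/r)$, where $r=\sqrt p\log d$.
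   - (b) Take a top left singular vector of $\mathsf M_X(\hat\theta_5,\hat\theta_6)$ with $|\cdot|$-norm one, and clip it to obtain $Y$.
   - (c) Record $\hat g=\mathsf M_Y(\hat\theta_7,\hat\theta_8)Y$.
3. Let $\hat A$ be the symmetric part of the average of the $T$ matrices $\hat g^{\otimes\ell}$. Let $\hat P$ be its spectral projector for eigenvalues above $1-1/(2s)$. Output $\hat f=\langle\hat P\hat\theta_9,\phi(\cdot)\rangle$.

**Theorem 2.** *Consider model (1), and fix $\delta>0$. If $n\ge d^{\ell-\gamma+\delta}$, then for every $U$ this estimator satisfies $\|\hat f-f_*\|_{L^2}^2=o_{d,\mathbb P}(1)$. Its running time is polynomial in $n$ and $d$.*

In particular, the theorem covers an unknown shuffle of the grid points.

## 5 Low-degree estimators

**Theorem 3.** *Consider model (1) with $U$ Haar distributed. For every $\delta>0$ there is $c>0$ with the following property. If $n\le d^{\ell-\gamma-\delta}$, then, uniformly over estimators of degree at most $d^c$,*
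$$\mathbb E\|\hat f-f_*\|_{L^2}^2\ge1-o_d(1).$$

**Remark 5.1.** Theorem 3 is unconditional for the class in Definition 1. As with other low-degree bounds, it is evidence, and not a proof, of hardness for all efficient algorithms. We do not claim that the algorithm of Section 4 belongs to this class.

**Remark 5.2.** The mirrors are essential for Theorem 2. For the subgroup of translations, which has index only $2^s$, the proof of Theorem 3 goes through with $\Lambda=1$ (see the end of Appendix D.1).

## Appendix A: Notation and tools

Constants $C,c$ may depend on $s,\ell,\sigma,\delta$. Let $\chi(g)=\operatorname{tr}g\ge0$. By transitivity, $\sum_g\chi(g)=|\mathcal G|$. The Gram matrix $(\langle g,h\rangle_d)_{g,h\in\mathcal G}$ thus has nonnegative entries and row sums $2^s$. Hence
$$\frac1{|\mathcal G|}\sum_g\chi(g)^k\le d^{k-1}\quad(k\ge1),\qquad\sum_g\langle g,Y\rangle_d^2\le2^s|Y|^2.\tag{2}$$
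Moreover $\chi(g)/d=1/p$ for mirrors, and $\chi(g)/d\le1/p^2$ for all other $g\ne I$.

For a centered random $d_1\times d_2$ matrix $S$, let $v(S)=\max(\|\mathbb ESS^{\mathsf T}\|,\|\mathbb ES^{\mathsf T}S\|)$. If $S$ is a linear function of a random vector, then $v(S)$ is monotone in the covariance of that vector. We use four published results.

**(T1)** [Bec92] A polynomial $f$ of degree $k$ on the sphere satisfies $\|f\|_{L^t}\le(t-1)^{k/2}\|f\|_{L^2}$ for $t\ge2$.

**(T2)** [Tro12] If $S$ is Gaussian, then $\mathbb P(\|S\|\ge t)\le(d_1+d_2)e^{-t^2/2v(S)}$.

**(T3)** [Tro16] If $S=\sum S_i$ with independent centered summands, then
$$\mathbb E\|S\|^2\le C\log(d_1+d_2)\,v(S)+C\log^2(d_1+d_2)\,\mathbb E\max_i\|S_i\|^2.$$

**(T4)** [MS12] Attach a complex $p\times p$ matrix $F_e$ to each edge $e=(u,v)$ of a connected multigraph without bridges. Summing over all maps $k$ from the vertices to $[p]$,
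$$\Big|\sum_k\prod_eF_e(k_u,k_v)\Big|\le p\prod_e\|F_e\|.$$

## Appendix B: Proof of Theorem 1

(a) The set of all rotations of invariant $f\in V_{d,\ell}$ with $\|f\|_{L^2}\le2$ has a $(1/n)$-net of size $\exp(C(D+d^2)\log n)=e^{o(n)}$. Let $\hat f$ minimize the training error over this net.

With probability tending to one, $f_*$ is within $1/n$ of a net point $\bar f$. The laws of the data under $f_*$ and $\bar f$ then have Kullback–Leibler divergence $O(1/n)$, so we may assume that $\bar f$ generated the data.

If $\|f-\bar f\|_{L^2}\ge\epsilon$, the probability that $f$ fits at least as well as $\bar f$ is at most $(\mathbb Ee^{-(f-\bar f)^2/8\sigma^2})^n$. By (T1) and the Paley–Zygmund inequality, this is at most $e^{-c(\epsilon)n}$. A union bound concludes.

(b) Given $U$ and the covariates, the labels depend on at most $n$ linear functionals of a $D$-dimensional isotropic Gaussian vector. Its orthogonal component is independent of the labels and has mean square at least $1-n/D$. ∎

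## Appendix C: Proof of Theorem 2

Fix $U$, and rename $U\mathcal GU^{\mathsf T}$ as $\mathcal G$. With $P=|\mathcal G|^{-1}\sum_gg^{\otimes\ell}$, we have
$$\operatorname{Cov}(\theta)=\Pi P/D\preceq P/D\preceq I/D.$$
Given $\theta$ with $\|\theta\|_F\le2$, each $\hat\theta_j$ has mean $\theta$. By Cauchy–Schwarz and (T1),
$$\operatorname{Cov}(\hat\theta_j\mid\theta)\preceq(C/n)\,I.\tag{3}$$
This settles the case $s\le2$.

From now on $s\ge3$, so that $\Lambda\ge p$. We decrease $\delta$ so that $\delta\le\gamma$. The sampling bounds below use only a lower bound on the batch size, so we may write them with $n=d^{\ell-\gamma+\delta}\le d^\ell$.

Write $a\prec b$ if, for every $\epsilon>0$, the probability of $a>d^\epsilon b$ is eventually at most a negative power of $d$. Call $a$ *negligible* if $a\prec d^{-c}$ for some $c>0$. Such bounds survive a union over the $T$ repetitions.

For a symmetric tensor $\zeta$, let $\zeta_{(1)}$ be its $d\times d^{\ell-1}$ flattening and $[\zeta]$ its $d^2\times d^{\ell-2}$ flattening. Testing on a unit vector and summing over the rows of $Z$ gives
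$$\big\|(Z\otimes I^{\otimes(\ell-2)})\zeta_{(1)}^{\mathsf T}\big\|\le\sqrt d\,|Z|\,\|[\zeta]\|.\tag{4}$$
In an orthonormal basis, $\mathsf M_I(\xi,\zeta)$ is the matrix $d\sum_J\xi_J\otimes\zeta_J$, where $\xi_J,\zeta_J$ are the $d\times d$ slices indexed by $J\in[d]^{\ell-2}$. Also
$$\mathsf M_X(\xi,\zeta)Z=d\,\xi_{(1)}(Z\otimes X^{\otimes(\ell-2)})\zeta_{(1)}^{\mathsf T}.\tag{5}$$

### C.1 The mean

Let $\mathsf E_g$ be the rank-one operator $Y\mapsto\langle g,Y\rangle_d\,g$. For deterministic $X$, put $\bar{\mathsf M}_X=\mathbb E\,\mathsf M_X(\theta,\theta)$. Then $\bar{\mathsf M}_X=\sum_g\bar{\mathsf M}_{X,g}$, where
$$\langle X_1,\bar{\mathsf M}_{X,g}X_2\rangle_d=\frac1{|\mathcal G|D}\operatorname{tr}\Big[\Pi\bigotimes_{i=1}^\ell g^{\mathsf T}X_i\Big],\qquad X_3=\dots=X_\ell=X.$$

**Lemma 1.** *Let $\|X\|\le1$, $H\subseteq\mathcal G$, and $b\ge\max(d^{-1/2},\max_{g\in H}|\langle g,X\rangle_d|)$. Then*
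$$\Big\|\sum_{g\in H}\bar{\mathsf M}_{X,g}-\nu\sum_{g\in H}\langle g,X\rangle_d^{\ell-2}\mathsf E_g\Big\|\le Cb^{\ell-4}/d.$$

*Proof.* The harmonic part of a homogeneous polynomial $f$ is $\sum_jc_j\|x\|_2^{2j}\Delta^jf$, with $c_0=1$ and $c_j=O(d^{-j})$. Thus $\Pi$ is $I/\ell!$ plus a combination, with bounded coefficients, of the other pairings of its $2\ell$ indices. The identity pairing gives the main term.

Take $|X_1|=|X_2|=1$. Any other pairing gives a product of traces of words in the $g^{\mathsf T}X_i$ and their transposes. Each $i$ occurs once, and some word has length at least two. A word of length $k\ge2$ has trace at most $d\le d^{k/2}$ in absolute value.

The pairing therefore contributes at most $C\sum_{g\in H}\prod_iu_i(g)$. Here $u_i(g)=|\langle g,X_i\rangle_d|$ if $i$ is alone in its word, and $u_i(g)=d^{-1/2}$ otherwise. By (2), every $u_i$ has bounded norm in $\ell^2(\mathcal G)$.

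Set aside two indices that are not alone; they give the factor $1/d$. Among the others, choose two that include whichever of $1,2$ are alone, and apply Cauchy–Schwarz to them. Each of the remaining $\ell-4$ factors is at most $b$. ∎

### C.2 Fluctuations

**Lemma 2.** *We have $\|[\theta]\|\prec1/d$, and*

*(a) $\|\mathsf M_I(\theta,\theta)-\bar{\mathsf M}_I\|\prec d^{1-\ell/2}$;*

*(b) $\sup_{\|X\|\le1}\|\mathsf M_X(\theta,\theta)-\bar{\mathsf M}_X\|\prec d^{(3-\ell)/2}$;*

*(c) $\|d\,\theta_{(1)}\theta_{(1)}^{\mathsf T}-I\|\prec1/p$.*

*Proof.* By (2), the partial trace of $P$ over $k\ge1$ factors has norm at most $d^{k-1}$. So $v([\theta])\le\max(d^{\ell-3},d)/D\le C/d^2$, and (T2) gives $\mathbb E\|[\theta]\|\le C\sqrt{\log d}/d$.

Let $\theta'$ be an independent copy of $\theta$. Any bilinear map $\mathcal B$ into a normed space satisfies
$$\mathbb E\|\mathcal B(\theta,\theta)-\mathbb E\mathcal B(\theta,\theta)\|\le\mathbb E\|\mathcal B(\theta,\theta)-\mathcal B(\theta',\theta')\|\le2\,\mathbb E\|\mathcal B(\theta',\theta)\|.$$
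The last step rotates $(\theta,\theta')$ by $45^\circ$. We bound the right side conditionally on $\theta$.

(a) Let $S=\sum_J\theta'_J\otimes\theta_J$, which is symmetric. Raising the covariance of $\theta'$ to $P/D$ gives
$$\mathbb E_{\theta'}SS^{\mathsf T}\preceq\frac1{|\mathcal G|D}\sum_g\chi(g)\,g\otimes\theta_{(1)}(I\otimes g^{\otimes(\ell-2)})\theta_{(1)}^{\mathsf T}.$$
By (2) and (4), $v(S)\le d\|[\theta]\|^2/D$. Apply (T2) to $dS$.

(b) Suppose $|X_1|,|X_2|\le1$ and $\|X_i\|\le1$ for $i\ge3$. The Gaussian variable $\langle\theta',(\bigotimes X_i)\theta\rangle$ has variance at most $d^2\|[\theta]\|^2/D$. By multilinearity, its supremum is at most twice its largest absolute value on a product of $1/(2\ell)$-nets, of size $e^{Cd^2}$. The expected supremum is thus at most $Cd^2\|[\theta]\|/\sqrt D$.

(c) We have $v(\theta'_{(1)}\theta_{(1)}^{\mathsf T})\le d^2\|[\theta]\|^2/D$. So $d\,\theta_{(1)}\theta_{(1)}^{\mathsf T}$ deviates from its mean by $\prec d/\sqrt D\le Cd^{-1/2}$.

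In $\mathbb E\,\theta_{(1)}\theta_{(1)}^{\mathsf T}$, the term $g=I$ is scalar. Expanding $\Pi$ as in Lemma 1, the other terms have total norm at most
$$\frac C{|\mathcal G|D}\sum_{g\ne I}\big(\chi(g)+\sqrt d\big)^{\ell-1}\le\frac C{d\,p^{\ell-3}}.$$
The mean has trace one, so the scalar is $(1+O(1/p))/d$. ∎

Put $\eta=d^{1+\ell/2}/n$. Since $d^\gamma\le\Lambda=(\sqrt d/p)^{\ell-2}$, we have $p^{\ell-2}\eta\le d^{-\delta}$.

**Lemma 3.** *Let $\hat\theta,\hat\theta'$ come from distinct batches. Let $X,Z$ be independent of these batches given $\theta$, with $\|X\|\le1$. Then $\mathsf D=\mathsf M_X(\hat\theta,\hat\theta')-\mathsf M_X(\theta,\theta)$ satisfies*
$$\|\mathsf D\|\prec\eta,\qquad\|\mathsf DZ\|\prec\eta|Z|,\qquad\sum_g\langle g,\mathsf DZ\rangle_d^2\prec\eta^2|Z|^2/d.$$

*Proof.* Condition on $\theta$ with $\|\theta\|_F\le2$, and put $\xi=\hat\theta-\theta$. Let $F$ be a linear map from tensors to matrices with at most $d^2$ rows and $d^\ell$ columns. Let $v_F$ be the value of $v$ for the image under $F$ of a standard Gaussian tensor. We claim that
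$$\mathbb E\|F(\xi)\|^2\le d^{o(1)}v_F/n.\tag{6}$$
Indeed, (3) gives $v(F(\xi))\le Cv_F/n$. By (T1) and Hölder's inequality, the summands obey $(\mathbb E\|S_i\|_F^{2k})^{1/k}\le C_kd^2v_F/n^2$ for every fixed $k$. So $\mathbb E\max_i\|S_i\|^2\le C_kn^{1/k}d^2v_F/n^2$. Since $n\ge d^2$, (T3) proves (6).

Taking $F(\xi)=[\xi]$ shows that $\|[\zeta]\|^2\prec d^{\ell-2}/n$ for $\zeta\in\{\theta,\hat\theta'\}$. Now
$$\mathsf D=\mathsf M_X(\xi,\hat\theta')+\mathsf M_X(\theta,\hat\theta'-\theta).$$
The two terms have the same form up to transposing the matrices. So consider $\mathsf M_X(\xi,\zeta)$ with $\zeta$ fixed.

By the slice formula and (4), the map $\xi\mapsto\mathsf M_X(\xi,\zeta)$ has $v_F\le d^4\|[\zeta]\|^2$. By (4) and (5), the map $\xi\mapsto\mathsf M_X(\xi,\zeta)Z$ has $v_F\le d^4|Z|^2\|[\zeta]\|^2$. With (6), these give the first two bounds.

Finally, by (3), each $\langle g,\mathsf M_X(\xi,\zeta)Z\rangle_d$ has second moment at most $Cd^2|Z|^2\|[\zeta]\|^2/n$. Summing over $g$ gives the third bound. ∎

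### C.3 Analysis of the algorithm

**Step 1.** Let $\mathcal R$ be the set of mirrors, and let $\mathsf L$ project onto their span. Distinct mirrors have inner product at most $p^{-2}$, so their Gram matrix is $I+O(1/p)$ in operator norm. The span therefore has an orthonormal basis $(e_g)_{g\in\mathcal R}$ for which the linear map $e_g\mapsto g$ is within $O(1/p)$ of the identity.

Apply Lemma 1 with $X=I$, $H=\mathcal G\setminus\{I\}$ and $b=1/p$. Together with (2) and Lemma 2(a), it gives
$$\|\mathsf N(\theta,\theta)-\mathsf L\|\prec p^{-1}+p^2/d+\Lambda^{-1}\le3/p.\tag{7}$$
By Lemma 3 and Wedin's perturbation theorem, $\|\hat{\mathsf L}-\mathsf L\|$ is negligible.

**Step 2(a).** Put $z_g=\langle e_g,Z_0\rangle_d$ for $g\in\mathcal R$, and $z_g=0$ otherwise. The variables $(z_g)_{g\in\mathcal R}$ are independent standard normals. We show that
$$\max_{g\in\mathcal G}\big|r\langle g,X\rangle_d-z_g\big|\quad\text{is negligible.}\tag{8}$$

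For $g\in\mathcal R$, the norm $|\hat{\mathsf L}\mathsf Lg-e_g|$ is negligible, uniformly in $g$. For $g\notin\mathcal R$, we have $|\mathsf Lg|^2\le C\sum_{h\in\mathcal R}\langle g,h\rangle_d^2\le C/p$. By a Gaussian union bound, $\max_g|\langle g,\mathsf LZ\rangle_d-z_g|$ is negligible.

Write
$$\mathsf N(\hat\theta_3,\hat\theta_4)Z=\mathsf LZ+W+R,\qquad R=(\mathsf N(\theta,\theta)-\mathsf L)Z.$$
Since $|Z|\prec\sqrt p$, (7) gives $|R|\prec p^{-1/2}$. Lemma 3 gives $\|W\|\prec d^{-\delta}\sqrt p$ and $\sum_g\langle g,W\rangle_d^2\prec p/d$.

Given $\hat{\mathsf L}$, the Gaussian matrix $\mathsf LZ$ has covariance at most $\mathsf L\preceq2\sum_{g\in\mathcal R}\mathsf E_g$. So $v(\mathsf LZ)\le2sp$. By (T2), $\|\mathsf LZ+W\|\le r$ except with polynomially small probability. On that event clipping fixes $(\mathsf LZ+W)/r$. Since clipping is 1-Lipschitz, $|rX-\mathsf LZ-W|\le|R|$. This proves (8).

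**Step 2(b).** Apply Lemma 1 with $H=\mathcal G$ and $b\prec1/r$, then Lemma 2(b), then Lemma 3. We obtain
$$\Big\|\frac{r^{\ell-2}}\nu\mathsf M_X(\hat\theta_5,\hat\theta_6)-\sum_g\big(r\langle g,X\rangle_d\big)^{\ell-2}\mathsf E_g\Big\|\prec\frac pd+p^{(\ell-2)/2}\big(d^{(3-\ell)/2}+\eta\big).$$
The right side is $O(p^{-1/2})$, because $d\ge p^3$ and $\ell\ge4$. By (2) and (8), the sum differs negligibly from $\sum_{g\in\mathcal R}z_g^{\ell-2}\mathsf E_{e_g}$.

The hazard rate of $|z_g|$ at $u$ is at most $u+1$. Hence, for $t\le1$, the two largest $|z_g|$ are within $t$ of each other with probability $O(t\sqrt{\log d})$. The largest exceeds one except with probability $e^{-cp}$.

Let $g_*$ maximize $|z_g|$. By Wedin's theorem, $|Y-\epsilon g_*|$ is negligible for some sign $\epsilon$; clipping does not increase this distance. The mirror $g_*$ is uniform on $\mathcal R$, independently across repetitions.

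**Step 2(c).** By (5) and Lemma 3, $\hat g$ is negligibly far in operator norm from $d\,\theta_{(1)}Y^{\otimes(\ell-1)}\theta_{(1)}^{\mathsf T}$. Replace $Y$ by $\epsilon g_*$ one factor at a time. By (4) and the symmetry of $\theta$, the total change has norm at most
$$\ell d^2\|[\theta]\|^2\,|Y-\epsilon g_*|,$$
which is negligible. Invariance gives $\theta_{(1)}g_*^{\otimes(\ell-1)}=g_*\theta_{(1)}$. By Lemma 2(c), $\|\hat g-\epsilon^{\ell-1}g_*\|$ is negligible. Since $\ell(\ell-1)$ is even, so is $\|\hat g^{\otimes\ell}-g_*^{\otimes\ell}\|$.

**Step 3.** Let $A=|\mathcal R|^{-1}\sum_{g\in\mathcal R}g^{\otimes\ell}$. The previous step and (T3) give $\|\hat A-A\|=o_{d,\mathbb P}(1)$.

Write $A=s^{-1}\sum_iA_i$, where $A_i$ averages over the mirrors of axis $i$. The operator $A_i$ is one such mirror times the projector onto tensors invariant under translations along that axis. So the $A_i$ commute and have eigenvalues in $\{0,\pm1\}$. Thus $A$ equals one on the range of $P$, and is at most $1-1/s$ on its orthogonal complement.

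It follows that $\|\hat P-P\|=o_{d,\mathbb P}(1)$. With probability tending to one, $\hat P$ has the rank of $P$, which is at most $d^{\ell-1}$ by (2). Since $P\theta=\theta$, (3) gives
$$\|\hat f-f_*\|_{L^2}\le\|\hat P\hat\theta_9-\theta\|_F=o_{d,\mathbb P}(1)+O_{d,\mathbb P}\big(\sqrt{d^{\ell-1}/n}\big)=o_{d,\mathbb P}(1).$$
All steps are linear algebra in dimension at most $d^\ell$. ∎

## Appendix D: Proof of Theorem 3

If $\gamma=1$, Theorem 1(b) applies. Assume $\gamma<1$, so that $d^\gamma=\Lambda$. Decrease $\delta$ until $\gamma+\delta\le1$. An estimator may ignore samples, so we can take
$$n=\lceil d^{\ell-\gamma-\delta}\rceil\ge d^{\ell-1}.$$
We treat degrees $K\le d^{\delta/(8\ell)}$.

Write $U=U_0U_1$ with independent factors, where $U_0$ is Haar and $U_1$ is Haar on the stabilizer of the constant vector $\mathbf 1$. Condition on $U_0$. After rotating the covariates, we may assume that $U$ fixes $\mathbf 1$ and is Haar on $\mathbf 1^\perp$, a space of dimension $d_0=d-1$. Let $g_0$ be the restriction of $g$ to $\mathbf 1^\perp$.

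### D.1 A character sum

Consider nonempty words $w_c$ in the letters $g_1^{\pm1},\dots,g_m^{\pm1}$. Their *incidence graph* is the bipartite multigraph with a vertex for each variable, a vertex for each word, and an edge for each occurrence of a variable in a word.

**Lemma 4.** *Suppose that the incidence graph $\Gamma$ is connected and has $N\ge1$ edges, and that each variable has degree at most $\ell$. Then*
$$\Big|\sum_{g_1,\dots,g_m\ne I}\ \prod_c\big(\chi(w_c)-1\big)\Big|\le C^Nd^{1+N/2}\Lambda^m.$$

*Proof.* **One axis.** For $h\in\mathrm{Dih}_p$, let $\psi(h)$ be its number of fixed points minus one. This is the character of the mean-zero functions on $\mathbb F_p$.

Let $H$ be any incidence graph, now allowing empty words and unused variables. Give each variable a *type*: it ranges either over the nontrivial translations or over the reflections. Let $Z(H)$ be the sum of $\prod_c\psi(w_c)$ over these ranges. We claim that
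$$|Z(H)|\le(3/2)^{\#\text{edges}}\,p^{\,k(H)+e(H)/2},\tag{9}$$
where $k(H)$ counts components and $e(H)$ counts edges that are not bridges. It suffices to treat connected $H$.

Suppose first that $H$ has no bridge. Write $h_a(t)=\pm t+b_a$. Each word is a map $t\mapsto\pm t+\sum\pm b_a$, with one summand per edge and with all signs fixed by the types. If some word is a reflection, then $Z(H)=0$. Otherwise
$$\psi(w_c)=\sum_{k_c\ne0}\exp\Big(\frac{2\pi\mathrm i}{p}\,k_c\sum\pm b_a\Big).$$
So $Z(H)$ is a sum of the form (T4). Its edge matrices are Fourier matrices with some rows and columns set to zero, and have norm at most $\sqrt p$. This gives (9).

Now let a bridge join a variable $a$ to a word $c$. Deleting it leaves two parts $H_a$ and $H_c$. Write $w_c=h_a^{\pm1}w'$ cyclically. View $w'$ as an operator on mean-zero functions, multiply it by the factors of the other words of $H_c$, and sum over the variables of $H_c$.

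Conjugation by an affine map of $\mathbb F_p$ preserves types, so the resulting operator commutes with the affine group. That group is doubly transitive. The operator is therefore scalar, and its trace identifies it as $Z(H_c)/(p-1)$. Also, $\psi(h_a)\in\{-1,0\}$ depends only on the type. Hence
$$|Z(H)|\le|Z(H_a)|\,|Z(H_c)|/(p-1),$$
and (9) follows by induction.

**Several axes.** For $g=(g^{(1)},\dots,g^{(s)})$,
$$\chi(g)-1=\sum_{\emptyset\ne J\subseteq[s]}\ \prod_{i\in J}\psi(g^{(i)}).$$
Choose such a set $J_c$ for every word. For every variable, fix the nonempty set $J_a=\{i:g_a^{(i)}\ne1\}$ and the types of these components. There are at most $C^N$ choices.

For each choice the sum factorizes as $\prod_iZ(\Gamma_i)$, where $\Gamma_i$ is the subgraph induced on $\{v:i\in J_v\}$. By (9), it remains to prove
$$\Omega:=\sum_{i=1}^s\Big(k(\Gamma_i)+\frac{e(\Gamma_i)}2-\frac N2\Big)\le s+m(\ell-2)\Big(\frac s2-1\Big)_+.\tag{10}$$

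Delete the bridges of $\Gamma$, and call the resulting components *blocks*. For a block $Q$ with $N_Q$ edges, put $J_Q=\bigcap_{v\in Q}J_v$. If $i\notin J_Q$, every component of $\Gamma_i\cap Q$ sends at least two edges to vertices of $Q$ outside $\Gamma_i$. So in all cases, the number of components of $\Gamma_i\cap Q$ plus half its number of edges is at most $N_Q/2+\mathbf 1\{i\in J_Q\}$.

Each bridge of $\Gamma$ that lies in $\Gamma_i$ merges two components, and is not counted by $e(\Gamma_i)$. Therefore
$$\Omega\le\sum_Q|J_Q|-\sum_{\text{bridges }uv}\Big(|J_u\cap J_v|+\frac s2\Big).$$
Root the tree of blocks at a block containing a word. To the bridge from a block $Q$ to a vertex $v$ of its parent, assign the charge $|J_Q\setminus J_v|-s/2$. Then $\Omega$ is at most $s$ plus the total charge. Each charge is at most $s/2-1$, since $J_v\ne\emptyset$.

Every bridge has exactly one variable as an endpoint. Consider the bridges at a variable $a$.

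- If the block of $a$ has other vertices, then $a$ meets at most $\ell-2$ bridges. The same holds if $a$ has degree one.
- Otherwise $\{a\}$ is a block with a parent and at least one child. The parent bridge has charge at most $|J_a|-s/2$, and a child bridge has charge at most $s/2-|J_a|$. These two sum to at most zero, and at most $\ell-2$ bridges remain.

Each variable thus accounts for at most $(\ell-2)(s/2-1)_+$, which proves (10). ∎

For Remark 5.2, identify the translations with the additive group of the field $\mathbb F_d$. The one-axis argument over $\mathbb F_d$, with no reflections, gives Lemma 4 with $\Lambda=1$. The rest of the proof uses only $|\mathcal G|\asymp d$ and $D\asymp d^{\ell-1}$.

### D.2 Cumulants of the rotated group

Let $\mathcal C=\sum_{g\ne I}(UgU^{\mathsf T})^{\otimes\ell}$, and let $\mathrm{cum}_m$ denote the $m$-th cumulant tensor.

**Lemma 5.** *For $1\le m\le K$, we have $\|\mathrm{cum}_m(\mathcal C)\|_F\le d\,(CK^{3\ell}\Lambda)^m$.*

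*Proof.* Expand $g=1\oplus g_0$ in every tensor factor. This gives $2^{\ell m}$ terms. Each has the norm of a joint cumulant of tensors
$$\sum_{g\ne I}(Ug_0U^{\mathsf T})^{\otimes n_a},\qquad a\in[m],\quad0\le n_a\le\ell.$$
If some $n_a=0$, the cumulant vanishes for $m\ge2$ and is $O(d)$ for $m=1$. So assume that all $n_a\ge1$. Put $N=\sum n_a\le\ell K$ and $\mathcal A=\bigotimes_a\sum_{g\ne I}g_0^{\otimes n_a}$.

A pairing $\pi$ of the $2N$ indices defines a product of Kronecker deltas $v_\pi$. We have $\langle v_\pi,v_\tau\rangle=d_0^{N-|\pi,\tau|}$, where $|\pi,\tau|$ is $N$ minus the number of cycles of $\pi\cup\tau$. The operator $\mathbb E\,U^{\otimes2N}$ is the orthogonal projector onto the span of the $v_\pi$ [CŚ06].

Counting pairings by cycles gives
$$\sum_{\pi\ne\tau}z^{|\pi,\tau|}=\prod_{j<N}(1+2jz)-1\le\tfrac12\qquad\text{for }0\le z\le\frac1{4N^2}.\tag{11}$$
Since $d_0\ge4N^2$ for large $d$, the Gram matrix can be inverted by a Neumann series:
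$$\mathbb E\,U^{\otimes2N}\mathcal A=d_0^{-N}\sum_{j\ge0}\ \sum_{\tau_0,\dots,\tau_j}(-1)^j\,d_0^{-\sum_i|\tau_{i-1},\tau_i|}\,\langle v_{\tau_0},\mathcal A\rangle\,v_{\tau_j}.$$
Here consecutive pairings are distinct.

For a partition of $[m]$, the product of the moments over its parts is the same series, restricted to pairings that respect the partition. By Möbius inversion, the cumulant is the series restricted to paths whose pairings together connect $[m]$.

Suppose that $\tau_0$ splits $[m]$ into $k$ components. A cycle of $\tau_{i-1}\cup\tau_i$ with $2t$ edges merges at most $t$ of the current components, and it contributes $t-1$ to $|\tau_{i-1},\tau_i|$. So a connecting path has $\sum_i|\tau_{i-1},\tau_i|\ge k-1$. By (11), such paths from $\tau_0$ have total absolute weight at most $2(4N^2/d_0)^{k-1}$.

The number $\langle v_{\tau_0},\mathcal A\rangle$ is a product of $k$ sums of the form in Lemma 4. Its absolute value is at most $C^Nd^{k+N/2}\Lambda^m$. Finally, $\|v_\pi\|_F=d_0^{N/2}$, and there are at most $(2N)^N$ choices of $\tau_0$. The cumulant thus has norm at most $d(CN^3)^N\Lambda^m$. ∎

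### D.3 Cumulants of the target

From now on we regard $\theta$ and $\phi$ as vectors in $\mathbb R^B$. Define
$$\Xi(a)=\log\mathbb E\,e^{\sqrt B\langle a,\theta\rangle}-\|a\|_2^2/2,\qquad\kappa_j=\nabla^j\Xi(0).$$
The odd $\kappa_j$ vanish. Write $\operatorname{tr}^i$ for the contraction of $i$ pairs of indices. Such contractions arise because an estimator may use the same label twice.

**Lemma 6.** *Let $w=CK^{3\ell}\Lambda$ with $C$ large enough. For $0\le i<m\le K$,*
$$\|\operatorname{tr}^i\kappa_{2m}\|_F\le(2m-1)!\;n^{(i+1)/2}\,w^m.$$

*Proof.* Given $U$, the vector $\sqrt B\theta$ is Gaussian with covariance
$$S=\frac B{|\mathcal G|D}\,\Pi(I+\mathcal C)\Pi,$$
and the prefactor is bounded. For $m\ge2$, $\kappa_{2m}$ is $(2m-1)!!$ times the symmetrization of $\mathrm{cum}_m(S)$. Since $\operatorname{tr}S=B$, the matrix $\kappa_2$ is the traceless part of $\mathbb ES$. In both cases the term $I$ drops out. As $d\le\sqrt n$, Lemma 5 gives the case $i=0$.

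The matrix $S$ is $B/D$ times a projector. So $M(a)=\mathbb Ee^{\langle a,Sa\rangle/2}$ satisfies $\Delta M=BM+(B/D)\,a\cdot\nabla M$. Equivalently,
$$\Delta\Xi=(B/D-1)\|a\|_2^2+(B/D-2)\,a\cdot\nabla\Xi-\|\nabla\Xi\|_2^2.$$
For $m\ge2$, differentiate $2m-2$ times at zero:
$$\operatorname{tr}\kappa_{2m}=2(B/D-1)\,I\,\mathbf 1_{m=2}+(2m-2)(B/D-2)\,\kappa_{2m-2}-\sum_{J\subseteq[2m-2]}\kappa_{|J|+1}\otimes_1\kappa_{2m-1-|J|}.$$
Here $\otimes_1$ contracts one index of each factor, and $J$ lists the free indices carried by the first factor. Apply $i-1$ further contractions, and use induction on $m$.

We have $B/D\le Cd$ and $d\sqrt B\le d^{1+\ell/2}\le n$. So each of the first two terms is at most a quarter of the claimed bound, if the constant in $w$ is large.

In the sum, let $|J|=2m_1-1$ and $m_2=m-m_1$. By Cauchy–Schwarz, the term has norm at most $\|\operatorname{tr}^u\kappa_{2m_1}\|_F\|\operatorname{tr}^v\kappa_{2m_2}\|_F$, for some $u<m_1$ and $v<m_2$ with $u+v\le i-1$. The sum is therefore at most $n^{(i+1)/2}w^m$ times
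$$\sum_{m_1=1}^{m-1}\binom{2m-2}{2m_1-1}(2m_1-1)!\,(2m_2-1)!=(m-1)(2m-2)!\le\tfrac12(2m-1)!.$$
This closes the induction. ∎

### D.4 From cumulants to test error

Let $\Phi$ have rows $\phi(x_i)$, so that $y=\Phi\theta+\varepsilon$. Projecting the estimator onto $V_{d,\ell}$ does not increase its error. So, given the covariates, we may take it to be a polynomial $h(y)\in\mathbb R^B$ of degree at most $K$.

We first derive the bound of [SW22] in the form needed here. The cumulant expansion, which is exact for polynomials, gives for each coordinate $u$
$$\mathbb E[\theta_uh_u(y)]=\sum_{j\le K}\frac1{j!}\big\langle\mathrm{cum}(\theta_u,y,\dots,y),\,\mathbb E\nabla^jh_u(y)\big\rangle,$$
with $j$ copies of $y$. The Hermite expansion in $\varepsilon$ and Jensen's inequality give
$$\sum_j\frac{\sigma^{2j}}{j!}\|\mathbb E\nabla^jh_u\|_F^2\le\mathbb Eh_u^2.$$
By Cauchy–Schwarz, $\mathbb E\langle\theta,h\rangle\le(\mathcal Q\,\mathbb E\|h\|_2^2)^{1/2}$, where
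$$\mathcal Q=\sum_{j\le K}\frac1{j!\,\sigma^{2j}B^{j+1}}\big\|(I\otimes\Phi^{\otimes j})(\kappa_{j+1}+I\,\mathbf 1_{j=1})\big\|_F^2.$$
The expected test error is thus at least $1-\mathbb E\mathcal Q$.

It remains to average over the covariates. Let $T_t=\mathbb E(\phi\phi^{\mathsf T})^{\otimes t}$. Grouping equal sample indices gives
$$\mathbb E(\Phi^{\mathsf T}\Phi)^{\otimes j}\preceq\sum_{\mathcal P}\ \bigotimes_{b\in\mathcal P}nT_{|b|},$$
where $\mathcal P$ runs over the at most $j!$ partitions of $[j]$. The nonzero spectrum of $T_t$ is that of the kernel $\langle\phi(x),\phi(x')\rangle^t$. We bound it in three cases.

- For $t=1$, we have $T_1=I$.
- For $t=2$, we have $T_2=\iota\iota^{\mathsf T}+\operatorname{Cov}(\phi\otimes\phi)$, where $\iota$ is the vectorized identity. The kernel is even and rotation invariant, so its nonzero eigenvalues on mean-zero functions have multiplicity at least $\dim V_{d,2}\ge cd^2$. Its squared Hilbert–Schmidt norm is at most $CB^2$, by (T1). The covariance thus has norm at most $CB/d\le Cn$, and $nT_2\preceq n^2(\iota\iota^{\mathsf T}/n+CI)$.
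- For $3\le t\le K$, Schur's test and (T1) give $\|T_t\|\le t^{\ell t/2}B^{t/2}$. Since $\ell\ge4$ and $n\ge d^{\ell-1}$, we have $B^{t/2}\le n^{t-1}$. So $n\|T_t\|\le(K^{\ell/2}n)^t$.

Each factor $\iota\iota^{\mathsf T}$ contracts one pair of indices. For odd $j$, Lemma 6 therefore yields
$$\frac1{j!}\,\mathbb E\|(I\otimes\Phi^{\otimes j})\kappa_{j+1}\|_F^2\le(CK^{\ell/2}n)^j\max_{i<(j+1)/2}n^{-i}\|\operatorname{tr}^i\kappa_{j+1}\|_F^2\le(CK^{4\ell}\Lambda n)^{j+1}.$$
The identity term at $j=1$ contributes $O(n/B)$, since $\mathbb E\|\Phi\|_F^2=nB$. Finally, $K^{4\ell}\Lambda n/B\le Cd^{-\delta/2}$. Hence
$$\mathbb E\mathcal Q\le Cn/B+C\sum_{j\ge1}(Cd^{-\delta/2})^{j+1}=O(d^{-\delta}).\qquad∎$$
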